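\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\Rt{\mathcal{R}_\Omega}
\def\D{\mathcal{D}}
\def\P{\mathcal{P}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}

\begin{document}

\title{The Relative Error of Nuclear Norm Regularized Matrix Completion:\\ From $1+\eta$ to $r^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well nuclear norm regularized least squares completes a fixed full-rank $m\times n$ matrix $A$ whose top $r$ singular vectors are $\mu$-incoherent. Zhang, Yang, Jin and Zhou bounded the error by $\widetilde O(\sqrt{r/p})\|A-A_r\|_F$, where $p$ is the sampling rate and $A_r$ is the best rank-$r$ approximation, and left lower bounds open. We bound the error in terms of a number $\chi$ that measures how much of $A-A_r$ sits in one row or column. When $\chi$ is small, the error is at most $(1+\eta)\|A-A_r\|_F$. For $1\le\chi\le r$, the factor becomes $\widetilde O(\chi^{1/6})$, and this exponent is optimal. In particular, there is a fixed incoherent matrix on which \emph{every} value of the regularization parameter loses a factor $r^{1/6-o(1)}$. Without regularization, the loss is polynomial in the dimension already for $r=1$. The upper bounds hold from $\widetilde O(\mu^2r^2n)$ entries and also in a denser regime, which contains the matching instances.
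\end{abstract}

\section{Introduction}
In matrix completion, an unknown matrix $A\in\R^{m\times n}$, $m\le n$, has to be estimated from the entries in a random set $\Omega$. Here each entry belongs to $\Omega$ independently with probability $p$. The standard estimator is a solution $B_*$ of
\begin{equation}\label{eqn:opt}
\min_{B\in\R^{m\times n}}\ \frac12\sum_{(i,j)\in\Omega}(B_{ij}-A_{ij})^2+\lambda\|B\|_* .
\end{equation}
By $\lambda=0$ we mean the program of \citet{CR}, which minimizes $\|B\|_*$ among matrices that agree with $A$ on $\Omega$. When $A$ has full rank, the natural benchmark is its best rank-$r$ approximation $A_r$. We call $\|B_*-A\|_F/\|A-A_r\|_F$ the \emph{relative error}.

\citet{ZYJZ} gave the first relative error bounds for (\ref{eqn:opt}). Assuming that the top singular spaces are incoherent, they proved the bound $\widetilde O(\sqrt r/p)$. They improved it to $\widetilde O(\sqrt{r/p})$ when no entry of $A-A_r$ is too large. Both bounds are powers of the dimension when $|\Omega|$ is nearly linear in $n$. They asked whether their bounds are tight, and observed that the known lower bounds vanish in the absence of noise.

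Neighboring problems suggest a much better answer. Sampling algorithms for low-rank approximation reach relative error $1+\eta$ \citep{DMM}. In compressed sensing with Gaussian measurements, $\ell_1$ minimization has constant relative $\ell_2$ error on each fixed signal, with high probability and without tuning \citep{Woj}. So the underlying question is whether (\ref{eqn:opt}), given few entries, can do about as well as the truncated SVD of the whole matrix. We show that it can when the residual $A-A_r$ is spread over the rows and columns, and that it cannot in general. The spread is measured by a number $\chi$, defined in (\ref{eqn:chi}), which is about $rn/|\Omega|$ for an evenly spread residual. Our results are as follows.
\begin{itemize}
\item If $\chi$ is small, the relative error is $1+\eta$ (Corollary~\ref{cor:one}). We need no spectral gap, no bound on the condition number and no randomness in the residual.
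\item For $1\le\chi\le r$, the relative error is $\widetilde O(\chi^{1/6})$ (Corollary~\ref{cor:sixth}). The exponent $1/6$ is optimal throughout this range, up to logarithmic factors (Corollary~\ref{cor:sharp}).
\item The lower bound holds for a matrix fixed before sampling, and for all $\lambda$ at once. Hence no tuning rule, not even one that sees $A$, makes (\ref{eqn:opt}) a constant-factor approximation.
\item For $\lambda=0$, the relative error can be $m^{1/8-o(1)}$ with $r=1$. The compressed sensing theorem quoted above therefore has no analogue for matrix completion.
\end{itemize}
The upper bounds require more samples than exact recovery does; see (\ref{eqn:sample}). Section~\ref{sec:end} lists the cases that remain open.

\textbf{Notations} We write $\|X\|_*$, $\|X\|_F$ and $\|X\|$ for the nuclear, Frobenius and spectral norms. $\|X\|_\infty$ is the largest absolute entry, and $\|X\|_{2,\infty}$ is the largest Euclidean norm of a row or column. The operator $\Rt$ sets the entries outside $\Omega$ to zero, $\langle X,Y\rangle_\Omega=\langle\Rt X,Y\rangle$, and $\|X\|_\Omega=\|\Rt X\|_F$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\widetilde O$ hides powers of $\log n$.

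\section{Related Work}
\subsection{Low-rank Matrix Completion}
Exact recovery by nuclear norm minimization goes back to \citet{CR}. The analysis was simplified by \citet{Recht} and freed from joint incoherence by \citet{Chen}. The optimal sample size $O(\mu rn\log n)$ was reached recently by \citet{Hariri} and \citet{Yan}. These works construct dual certificates. A certificate controls the error on $\Omega$, but the usual passage from $\Omega$ to the whole matrix loses a power of $1/p$.

\subsection{Full-rank Matrix Completion}
\citet{CP} analyzed the constrained form of (\ref{eqn:opt}), with a loss of order $\sqrt m$. The bounds of \citet{KLT}, \citet{FS} and \citet{NW} have an additive term that does not vanish with the residual. \citet{CCFMY} obtained optimal rates for (\ref{eqn:opt}) when the residual is independent sub-Gaussian noise and the rank and condition number are bounded. For an arbitrary residual, \citet{Kelner} designed a different algorithm with relative error $r^{1.5+o(1)}$ from $\widetilde O(nr^{2+o(1)})$ entries.

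The closest negative result is due to \citet{KS}. For noise chosen after $\Omega$ is seen, they exhibit a feasible matrix that is far from the target and has no larger nuclear norm. That matrix need not be a minimizer, and they leave the behavior of minimizers open. Our lower bound concerns the minimizers, and its residual does not depend on $\Omega$.

\section{Our Results}
\subsection{Theoretical Guarantees}
Let $A_r=U\Sigma V^\top$, $N=A-A_r$ and $\eps=\|N\|_F>0$. Let $\mu$ be the least number such that every row of $U$ has squared norm at most $\mu r/m$ and every row of $V$ has squared norm at most $\mu r/n$. Define
\begin{equation}\label{eqn:chi}
\beta^2=p\|N\|_{2,\infty}^2+\|N\|_\infty^2\log n,\qquad
\chi=\frac{r\beta^2}{p^2\eps^2},\qquad
\theta=\frac{\mu r}{mp},\qquad
\rho=\frac{\lambda\sqrt r}{p\eps}.
\end{equation}
Up to a constant, $\beta$ bounds the norm of each observed row and column of the residual. The number $1/\theta$ is the oversampling ratio, and $\rho$ is the regularization parameter in natural units.

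\subsubsection{A General Upper Bound}
\begin{thm}\label{thm:main}
Let $\eta\in(0,1]$ and $\Gamma=C\eta^{-8}\log^6n$. Assume
\begin{equation}\label{eqn:sample}
p\ge\Gamma\min\left\{\frac{\mu^2r^2}{m},\ \sqrt{\frac{\mu r}{m}}\right\}
\qquad\text{and}\qquad p\ge\Gamma\,\frac{\|N\|_\infty^2}{\eps^2}.
\end{equation}
Fix $\lambda$ with $\rho\ge\eta$. With probability at least $1-n^{-2}$, every solution of (\ref{eqn:opt}) satisfies
\[
\|B_*-A\|_F\le\left(1+\eta+2\rho+\sqrt{\frac{\Gamma\sqrt\chi}{\rho}}+\Gamma\sqrt{\theta\chi}\right)\eps .
\]
\end{thm}
We call the two options in the minimum the \emph{quadratic} and the \emph{dense} regime. The second condition in (\ref{eqn:sample}) is the flatness condition of \citet{ZYJZ}, with $\Gamma$ in place of a single logarithm. Substituting for $\rho$ gives two corollaries.

\begin{cor}\label{cor:one}
Assume the first condition in (\ref{eqn:sample}) and $\chi\le\eta^6/\Gamma^2$. Set $\lambda=\eta p\eps/\sqrt r$. With probability at least $1-n^{-2}$,
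\[
\|B_*-A\|_F\le(1+5\eta)\|A-A_r\|_F .
\]
\end{cor}
The second condition in (\ref{eqn:sample}) follows here from the bound on $\chi$. To interpret that bound, suppose $\|N\|_{2,\infty}\le\eps\sqrt{\mu_2/m}$ and $\|N\|_\infty\le\eps\mu_2\sqrt r/m$. Then $\chi\le y+y^2\log n$ with $y=\mu_2r/(mp)$, so
\[
n(\mu^2r^2+\mu_2r)\cdot\mathrm{poly}(\log n,1/\eta)
\]
expected observations suffice. For example, $\mu$ and $\mu_2$ are bounded for every $r\le n/2$ if $A$ is square, its singular vectors have entries $O(n^{-1/2})$, and $\sigma_k(A)=k^{-s}$ with $s>1$ fixed.

\begin{cor}\label{cor:sixth}
Assume (\ref{eqn:sample}) with $\eta=1$. Let $\chi_0\ge\max\{1,\chi\}$ and choose $\lambda$ so that $\rho=\chi_0^{1/6}$. With probability at least $1-n^{-2}$, the relative error is at most $C(\chi_0^{1/6}+\sqrt{\theta\chi_0})\log^6n$. In particular,
\[
\theta=O(\chi_0^{-2/3})\quad\Longrightarrow\quad\|B_*-A\|_F\le O(\chi_0^{1/6}\log^6n)\,\|A-A_r\|_F .
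\]
\end{cor}
In the quadratic regime the condition on $\theta$ is automatic for $\chi_0\le r$. We have $\chi\le r$ as soon as no row or column holds more than a fraction $p/2$ of $\eps^2$ and no entry of $N$ exceeds $p\eps/\sqrt{2\log n}$. The relative error is then $\widetilde O(r^{1/6})$.

\subsubsection{A Matching Lower Bound}
Let $\mu_1=\sqrt{mn/r}\,\|UV^\top\|_\infty$ be the joint coherence.
\begin{thm}\label{thm:lower}
Let $1\le q\le r$ and $k$ be integers, and put $m=rk$ and $d=kp$. Assume
\begin{equation}\label{eqn:lowcond}
n\ge m,\qquad np\ge Cqk\log n,\qquad d\ge C(1+pd)^2\log^5n .
\end{equation}
There are a fixed matrix $A\in\R^{m\times n}$ with $\mu\le C$, $\mu_1^2\le Cq$ and $\chi\le r/q$, and a number $\lambda_0\asymp p\eps/\sqrt{qd\log n}$, with the following property. With probability at least $1-n^{-2}$, for all $\lambda\ge0$ and all solutions of (\ref{eqn:opt}),
\[
\frac{\|B_*-A\|_F}{\|A-A_r\|_F}\ \ge\ c\cdot
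\begin{cases}
\dfrac{d^{1/4}}{(1+pd)^{1/2}\log^{5/4}n}&\text{if }\lambda\le\lambda_0,\\[3mm]
\sqrt{\dfrac{r-q}{qd\log n}}&\text{if }\lambda>\lambda_0 .
\end{cases}
\]
\end{thm}

\begin{cor}\label{cor:sharp}
Let $r$ be large and $\log^{50}r\le\chi_0\le r$. There are $n\le r^3$, a rate $p$, and an $n\times n$ matrix that satisfies all hypotheses of Corollary~\ref{cor:sixth}, including $\theta=O(\chi_0^{-2/3})$, such that with probability at least $1-n^{-2}$
\[
\inf_{\lambda\ge0}\ \inf_{B_*}\ \|B_*-A\|_F\ \ge\ \frac{c\,\chi_0^{1/6}}{\log^8r}\,\|A-A_r\|_F .
\]
\end{cor}
The constrained program of \citet{CP} obeys the same lower bound for every tolerance, because each of its solutions solves (\ref{eqn:opt}) for some $\lambda\ge0$. For the unregularized program, take $r=q=1$, $m=d^2$, $p=1/d$ and $n\asymp d^3\log d$ in Theorem~\ref{thm:lower}. The relative error at $\lambda=0$ is then at least $m^{1/8-o(1)}$.

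\subsection{Comparisons}
We ignore logarithmic factors here, as well as the difference between Bernoulli sampling and the sampling with replacement used by \citet{ZYJZ}.

Condition (\ref{eqn:sample}) implies $\chi\le2r/p$. So whenever Theorem~\ref{thm:main} applies, it gives relative error at most $(r/p)^{1/6}+\sqrt{\theta r/p}$, compared with their $\sqrt{r/p}$. The gain is much larger for spread residuals. With $m=n$, bounded $\mu,\mu_2$ and $|\Omega|\approx nr^2$, their bound is $\sqrt{n/r}$, that of \citet{CP} is $\sqrt n$, and ours is $1+\eta$. On the other hand, their theorems already apply at $|\Omega|\approx nr$, where ours in general does not.

For $q=1$, the matrix of Theorem~\ref{thm:lower} has bounded $\mu$ and $\mu_1$ and meets both of their sample size conditions. Thus, under their hypotheses, some power of $r$ is unavoidable.

At essentially the sample size of \citet{Kelner}, the convex program has relative error $r^{1/6}$ rather than $r^{1.5}$. This comparison requires $\chi\le r$, which they do not need.

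\section{Analysis}
\subsection{Sketch of the Proof}
For the upper bound, we factor the part of $B_*$ orthogonal to the top singular spaces as $XY^\top$. The subgradient that certifies optimality of $B_*$ is supported on $\Omega$, and this forces the rows of $X$ and $Y$ to be short. Sampling is nearly isometric on products of factors with short rows. Hence the error on $\Omega$ transfers to the whole matrix with leading constant one.

For the lower bound, we give most rows of a block a few observed entries in columns of their own. These entries fix the length of each row's factor vector but leave its direction almost free, as in an orthonormal representation of a sparse graph \citep{Lovasz}. Errors on such rows can be hidden from $\Omega$ at almost no cost in nuclear norm. The estimator then extends a pattern seen on the few remaining rows to the whole block. Only a large $\lambda$ prevents this, and a large $\lambda$ causes bias elsewhere.

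In Sections \ref{sec:op}--\ref{sec:main} we assume that $\eta$ is below a small absolute constant and prove Theorem~\ref{thm:main} with $1+C\eta$ in place of $1+\eta$. Rescaling $\eta$ then gives the theorem. Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$, and put
\[
\D=\Rt-p\,\mathcal I,\qquad\tau=\lambda/p,\qquad E=U\min(\Sigma/\tau,I)V^\top,\qquad\Gamma_0=\eta^{-3}\log^5n .
\]
Let $P_U=UU^\top$ and $P_V=VV^\top$. Let $T$ be the space of matrices $UM^\top+M'V^\top$, so that $\P_{T^\perp}Z=(I-P_U)Z(I-P_V)$. Since $N\in T^\perp$, the sum $\T=T\oplus\R N$ is orthogonal. In both regimes $\theta\le1/\Gamma$ and $p\ge\Gamma/m$. Therefore
\begin{equation}\label{eqn:nu}
\nu:=\max_{i,j}\|\P_\T(e_ie_j^\top)\|_F^2\le\frac{2\mu r}{m}+\frac{\|N\|_\infty^2}{\eps^2}\le\frac{3p}{\Gamma}.
\end{equation}

\subsection{Properties of the Linear Operator $\Rt$}\label{sec:op}
By the matrix Bernstein inequality \citep{Tropp}, each fixed matrix $M$ satisfies, with probability at least $1-n^{-5}$,
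\begin{equation}\label{eqn:bern}
\|\D M\|\le C\left(\sqrt{p\log n}\,\|M\|_{2,\infty}+\|M\|_\infty\log n\right).
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-n^{-2}/2$, the following hold.
\begin{enumerate}
\item[(a)] $|\langle\D W,W\rangle|\le\eta p\|W\|_F^2$ for all $W\in\T$. In particular $\|N\|_\Omega^2\le(1+\eta)p\eps^2$.
\item[(b)] $\|\D E\|\le\omega p$ with $\omega=C\sqrt{\theta\log n}\le\eta$, and $\|\D(\mathbf 1\mathbf 1^\top)\|\le C\sqrt{np\log n}$.
\item[(c)] $\|\Rt N\|_{2,\infty}\le C_1\beta$ for an absolute constant $C_1$.
\item[(d)] Let $\pi_{ij}$ be the norm of row $i$ of $\Rt N$ with entry $j$ deleted. For every $j$,
\[
\sum_i\delta_{ij}\min\{C_1\beta,\pi_{ij}^2/\lambda\}\le C(p\eps^2/\tau+\beta\log n),
\]
and the same holds with rows and columns exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $\P_\T\D\P_\T$ is a sum of independent centered terms of norm at most $\nu$, with variance at most $p\nu$. Matrix Bernstein and (\ref{eqn:nu}) give (a). Part (b) is (\ref{eqn:bern}), since $\|E\|_{2,\infty}^2$ and $\|E\|_\infty$ are at most $\mu r/m$. Part (c) is the scalar Bernstein inequality. In (d), the $\pi_{ij}$ are independent of column $j$ of $\Omega$. Conditionally on them, Bernstein's inequality bounds the sum by $2p\sum_i\pi_{ij}^2/\lambda+C\beta\log n$. Finally, $\sum_i\pi_{ij}^2\le\|N\|_\Omega^2\le2p\eps^2$.
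\end{proof}

Call $Z$ \emph{tiled with cost} $\Psi$ if it is supported on $O(\log^2n)$ disjoint rectangles $I\times J$ with the following two properties. On each rectangle, $Z_{ij}=\langle x_i,y_j\rangle$ for vectors with $\max\|x_i\|\cdot\max\|y_j\|\le\gamma_{IJ}$. Moreover, $\sum\gamma_{IJ}^2(|I|+|J|)\le\Psi$.

\begin{lemma}\label{lem:iso}
Outside an event of probability $n^{-2}/2$, Lemma~\ref{lem:conc}(a) implies the following. For all $W\in\T$ and all $Z$ tiled with cost $\Psi$,
\[
p\|W+Z\|_F^2\le(1+C\eta)\|W+Z\|_\Omega^2+C\eta p(\|W\|_F^2+\|Z\|_F^2)+C\Gamma_0\Psi .
\]
\end{lemma}
The proof combines the use of Grothendieck's inequality by \citet{SS} with the level-set method of \citet{Bourgain} and \citet{HR}. We use repeatedly that, in any Euclidean seminorm,
\begin{equation}\label{eqn:young}
\|x+y\|^2\le(1+\eta)\|x\|^2+(2/\eta)\|y\|^2 .
\end{equation}

\begin{proof}
\emph{One fixed matrix.} Fix $F$ and $\kappa\ge1$, and let $f=\|F\|_\infty$. We claim that, outside an event of probability $3e^{-\kappa}$, Lemma~\ref{lem:conc}(a) implies
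\begin{equation}\label{eqn:fixed}
|\langle\D F,F\rangle|\le\eta p\|F\|_F^2+Cf^2\kappa/\eta,\qquad
\|\P_\T\D F\|_F\le4\sqrt{p\nu}\,\|F\|_F+Cf\sqrt{p\kappa}.
\end{equation}
The first inequality is Bernstein's. For the second, let $\varphi$ clip to $[-w,w]$, where $w=\sqrt{p/\kappa}$. Then $|z-\varphi(z)|\le z^2/w$. For a unit $W\in\T$, replacing $W_{ij}$ by $\varphi(W_{ij})$ in $\langle\D F,W\rangle$ therefore changes it by at most $f(\|W\|_\Omega^2+p)/w\le3f\sqrt{p\kappa}$. Let
\[
\zeta=\sup_{W\in\T,\ \|W\|_F\le1}\ \sum_{i,j}(\delta_{ij}-p)F_{ij}\varphi(W_{ij}).
\]
Symmetrization and contraction \citep[Chapters 4 and 6]{LT} give, with independent signs $\sigma_{ij}$,
\[
\mathbb E\zeta\le2\,\mathbb E\Big\|\sum_{i,j}\sigma_{ij}\delta_{ij}F_{ij}\P_\T(e_ie_j^\top)\Big\|_F\le2\sqrt{p\nu}\,\|F\|_F .
\]
The summands in $\zeta$ are independent, centered and bounded by $fw$. For each $W$, their total variance is at most $pf^2$. Talagrand's inequality \citep{KR} gives $\zeta\le2\mathbb E\zeta+C(f\sqrt{p\kappa}+fw\kappa)$ with probability at least $1-e^{-\kappa}$. This proves (\ref{eqn:fixed}).

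\emph{Discretization.} Consider one rectangle, and put $h=|I|+|J|$ and $Z'=Z_{IJ}/(2\gamma_{IJ})$. By Grothendieck's inequality, $Z'$ is a convex combination of matrices $uv^\top$ with $\pm1$ entries. Let $M_s=4^s\lceil C\eta^{-2}\log n\rceil$ for $1\le s\le\lceil\log_2n\rceil$. By sampling from this combination and Hoeffding's inequality, there is an average $Z^{(s)}$ of $M_s$ such matrices with $\|Z'-Z^{(s)}\|_\infty\le\eta2^{-s}$.

Assign each entry to the first level $s$ at which $|Z^{(s)}_{ij}|\ge2^{-s}$. Let $F_s$ be the restriction of $Z^{(s)}$ to the entries of level $s$. Then $\|F_s\|_\infty\le4\cdot2^{-s}$, and $|Z'_{ij}-(F_s)_{ij}|\le\eta|(F_s)_{ij}|$ on level $s$. Unassigned entries of $Z'$ are at most $2/n$ in absolute value.

The matrix $F_s$ is determined by $I$, $J$ and $Z^{(1)},\dots,Z^{(s)}$. For given $h$ and $s$, it thus has at most $(2n)^h4^{M_sh}$ possible values. A union bound gives (\ref{eqn:fixed}) for all of them, and for all $h$ and $s$, with $\kappa=CM_sh$. By homogeneity it also holds for the pieces $2\gamma_{IJ}F_s$. For each piece, $f^2\kappa\le C\eta^{-2}\gamma_{IJ}^2h\log n$.

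\emph{Summation.} Let $F$ be the sum of all pieces. There are $Q=O(\log^3n)$ of them and their supports are disjoint. Their values of $f^2\kappa$ sum to at most $\Phi=C\eta^{-2}\Psi\log^2n$. Summing (\ref{eqn:fixed}) and using Cauchy--Schwarz,
\[
|\langle\D F,F\rangle|\le\eta p\|F\|_F^2+C\Phi/\eta,\qquad
\|\P_\T\D F\|_F\le C\sqrt Q\left(\sqrt{p\nu}\,\|F\|_F+\sqrt{p\Phi}\right).
\]
Since $Q\nu\le\eta^2p$ and $Q\Phi/\eta\le C\Gamma_0\Psi$, these bounds and Lemma~\ref{lem:conc}(a) give
\[
p\|W+F\|_F^2\le\|W+F\|_\Omega^2+C\eta p(\|W\|_F^2+\|F\|_F^2)+C\Gamma_0\Psi .
\]
The entrywise approximation gives $\|F\|_F\le2\|Z\|_F$ and
\[
\|Z-F\|_\Omega^2+p\|Z-F\|_F^2\le\eta^2(\|F\|_\Omega^2+p\|F\|_F^2)+C\Psi\le C\eta^2p\|Z\|_F^2+C\Phi .
\]
Two applications of (\ref{eqn:young}) replace $F$ by $Z$.
\end{proof}

\subsection{Consequences of the Optimality Condition}
Let $B_*=\bar U\bar\Sigma\bar V^\top$ be a compact SVD. Put $\bar X=\bar U\bar\Sigma^{1/2}$, $\bar Y=\bar V\bar\Sigma^{1/2}$ and
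\[
X=(I-P_U)\bar X,\qquad Y=(I-P_V)\bar Y,\qquad\text{so that}\quad\P_{T^\perp}B_*=XY^\top .
\]
Let $x_i,y_j$ be the rows of $X,Y$, and let $a_i=\|x_i\|^2$ and $b_j=\|y_j\|^2$. We compare $B_*$ with the soft-thresholded matrix $L=A_r-\tau E$. Define
\[
H=B_*-L,\qquad\Lambda=\eps+\tau\sqrt r+\|H\|_F,\qquad\bar t=2\eps^2/\tau+3\omega\sqrt r\,\Lambda .
\]

\begin{lemma}\label{lem:opt}
On the event of Lemma~\ref{lem:conc}, every solution satisfies the following.
\begin{enumerate}
\item[(i)] $\|H-N\|_\Omega^2\le p\eps^2+4\eta p\Lambda^2$ and $\|X\|_F^2+\|Y\|_F^2\le2\bar t$.
\item[(ii)] $\|X^\top X\|_F\le\Lambda$ and $\|Y^\top Y\|_F\le\Lambda$.
\item[(iii)] We have $a_i\le s_i+\xi_i$, where $0\le s_i\le C_1\beta$, $0\le\xi_i\le a_i$, and
\[
\|\xi\|_2\le2\sqrt{\mu r/m}\,\Lambda,\qquad\max_j\sum_i\delta_{ij}s_i\le C(p\bar t+\beta\log n).
\]
Likewise $b_j\le s'_j+\xi'_j$, with rows and columns exchanged and $n$ in place of $m$.
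\end{enumerate}
\end{lemma}
\begin{proof}
Optimality means that $G=\Rt(A-B_*)/\lambda$ is a subgradient of the nuclear norm at $B_*$. Thus $\|G\|\le1$, $\langle G,B_*\rangle=\|B_*\|_*$ and $B_*G^\top=\bar X\bar X^\top$.

(i) Let $t=\frac12(\|X\|_F^2+\|Y\|_F^2)$. We have
\[
\langle E,B_*\rangle\le\tfrac12(\|U^\top\bar X\|_F^2+\|V^\top\bar Y\|_F^2)=\|B_*\|_*-t,\qquad\langle E,L\rangle=\|L\|_*\ge\langle G,L\rangle .
\]
Hence $t\le\langle G-E,H\rangle$. Also $\lambda(G-E)=\Rt(N-H)+\tau\D E$ and $\|H\|_*\le\sqrt{2r}\,\Lambda+t$. It follows that
\[
\lambda t\le\langle N-H,H\rangle_\Omega+\lambda\omega(\sqrt{2r}\,\Lambda+t).
\]
Since $2\langle N-H,H\rangle_\Omega\le\|N\|_\Omega^2-\|H-N\|_\Omega^2$ and $\omega\le1/2$, we obtain
\[
\|H-N\|_\Omega^2+\lambda t\le\|N\|_\Omega^2+3\lambda\omega\sqrt r\,\Lambda .
\]
Both claims follow, using $\tau\sqrt r\le\Lambda$ and $\omega\le\eta$.

(ii) Let $M=(B_*-A_r)G^\top$, so that $\|M\|_F\le\Lambda$. Because $(I-P_U)A_r=0$,
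\begin{equation}\label{eqn:diag}
XX^\top=(I-P_U)M(I-P_U)=M-P_UM-(I-P_U)MP_U .
\end{equation}
The first equality gives (ii). The argument for $Y$ is symmetric.

(iii) The diagonal of each of the last two terms in (\ref{eqn:diag}) has Euclidean norm at most $\sqrt{\mu r/m}\,\Lambda$, since $\|P_Ue_i\|^2\le\mu r/m$. The matrix $G$ is supported on $\Omega$, where $B_*-A_r=N-\lambda G$. Writing $N_i,G_i$ for rows, we get
\[
M_{ii}=\langle N_i,G_i\rangle-\lambda\|G_i\|^2 .
\]
Set $s_i=(M_{ii})_+$ and $\xi_i=(a_i-s_i)_+$. The bound on $\xi$ follows, and $s_i\le C_1\beta$ because $\|G_i\|\le1$. For each $j$,
\[
s_i\le|N_{ij}G_{ij}|+\big(\pi_{ij}\|G_i\|-\lambda\|G_i\|^2\big)_+\le|N_{ij}G_{ij}|+\min\{C_1\beta,\pi_{ij}^2/\lambda\}.
\]
The columns of $G$ also have norm at most one, so $\sum_i|N_{ij}G_{ij}|\le C_1\beta$. Lemma~\ref{lem:conc}(d) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
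Write $H-N=W+Z$ with $W=\P_TH-N\in\T$ and $Z=XY^\top$. Both have Frobenius norm at most $\Lambda$. We will split $Z=Z_1+Z_2$, where $Z_1$ is a restriction of $Z$ tiled with cost $\Psi$, and
\begin{equation}\label{eqn:split}
\Gamma_0\Psi+\eta^{-1}\left(\|Z_2\|_\Omega^2+p\|Z_2\|_F^2\right)\le C\eta p\Lambda^2+C\Gamma_0\beta\bar t .
\end{equation}
Set $\alpha=\max\{2C_1\beta,\ \eta p\Lambda^2/(\Gamma_0\bar t)\}$. Call row $i$ \emph{heavy} if $a_i>\alpha$, and column $j$ heavy if $b_j>\alpha$. A heavy row has $a_i\le2\xi_i$, so
\begin{equation}\label{eqn:heavy}
\sum_{i\text{ heavy}}a_i^2\le\frac{16\mu r}{m}\Lambda^2,\qquad
\sum_{i\text{ heavy}}a_i\le\frac{16\mu r\Lambda^2}{m\alpha}\le\frac{16\theta\Gamma_0\bar t}{\eta}.
\end{equation}
The same holds for columns, with $n$ in place of $m$ in the first bound.

\subsubsection{The Tiling}
Let $g$ and $g'$ range over $\{2^h\alpha:h\in\mathbb Z\}$. Let $I_g=\{i:g/2<a_i\le g\}$, and let $P$ project onto the span of $\{x_i:i\in I_g\}$. Group the columns with $b_j\le g$ into the sets $J_{g,g'}$ on which $g'/2<\|Py_j\|^2\le g'$. On $I_g\times J_{g,g'}$ we have $Z_{ij}=\langle x_i,Py_j\rangle$, so we may take $\gamma^2=gg'$. For a fixed $g$, the total cost is
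\begin{equation}\label{eqn:cost}
\sum_{g'\le g}gg'(|I_g|+|J_{g,g'}|)\le4g\left(\|XP\|_F^2+\|YP\|_F^2\right)\le8g\min\left\{\bar t,\ \sqrt{|I_g|}\,\Lambda\right\}.
\end{equation}
The last step uses Lemma~\ref{lem:opt}(i) and (ii), together with $\|P\|_F^2\le|I_g|$. Treat the entries with $g/2<b_j\le g$ and $a_i\le g/2$ symmetrically. The resulting rectangles are disjoint and cover the support of $Z$.

By Lemma~\ref{lem:opt}(ii), all $a_i$ and $b_j$ are at most $\Lambda$. Put the rectangles with $g'<\Lambda/n^4$ into $Z_2$. Their total squared Frobenius norm is at most $\Lambda^2/n^2\le\eta^2p\Lambda^2$. Only $O(\log^2n)$ nonempty rectangles remain, with $O(\log n)$ values of $g$.

Put the remaining rectangles with $g\le\alpha$ into $Z_1$. By (\ref{eqn:cost}) they cost at most $C\alpha\bar t$, which is consistent with (\ref{eqn:split}).

\subsubsection{The Heavy Rows and Columns}
In the dense regime, put the remaining rectangles with $g>\alpha$ into $Z_1$ as well. For these, (\ref{eqn:heavy}) gives $g\sqrt{|I_g|}\le8\sqrt{\mu r/m}\,\Lambda$. By (\ref{eqn:cost}) they cost at most
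\[
C\sqrt{\mu r/m}\,\Lambda^2\log n\le C\eta p\Lambda^2/\Gamma_0 .
\]

In the quadratic regime, put them into $Z_2$. They lie in heavy rows or heavy columns, and $Z_{ij}^2\le a_ib_j$. As in \citet{CL}, we control sampled products of row norms through the spectral norm of the centered mask. Using $b_j\le s_j'+\xi_j'$, Lemma~\ref{lem:opt} and (\ref{eqn:heavy}),
\begin{align*}
\sum_{i\text{ heavy}}\sum_j(\delta_{ij}+p)a_ib_j
&\le C(p\bar t+\beta\log n)\sum_{i\text{ heavy}}a_i+\|\D(\mathbf 1\mathbf 1^\top)\|\,\|\xi'\|_2\Big(\sum_{i\text{ heavy}}a_i^2\Big)^{1/2}\\
&\le C\eta^{-1}\theta\Gamma_0\,\bar t\,(p\bar t+\beta\log n)+Cp\sqrt{\mu r\theta\log n}\,\Lambda^2 .
\end{align*}
Heavy columns obey the same bound. In this regime $\mu r\theta\le1/\Gamma$, and $\rho\ge\eta$ gives $\bar t\le5\sqrt r\Lambda/\eta$. The right side is therefore at most $C\eta^2p\Lambda^2+C\eta\Gamma_0\beta\bar t$. This proves (\ref{eqn:split}) in both regimes.

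\subsubsection{Upper Bound for $\|B_*-A\|_F$}
Apply Lemma~\ref{lem:iso} to $W+Z_1$ and restore $Z_2$ by (\ref{eqn:young}). With Lemma~\ref{lem:opt}(i) and (\ref{eqn:split}), this yields
\[
\|H-N\|_F^2\le\eps^2+C\eta\Lambda^2+C\Gamma_0\,\beta\bar t/p .
\]
By definition, $\beta\bar t/p=2\sqrt\chi\,\eps^2/\rho+3\omega\sqrt\chi\,\eps\Lambda$. We also have
\[
\Gamma_0\omega\sqrt\chi\,\eps\Lambda\le\eta\Lambda^2+\eta^{-1}\Gamma_0^2\omega^2\chi\eps^2,\qquad\Lambda\le(2+\rho)\eps+\|H-N\|_F .
\]
Absorbing the multiple of $\eta\|H-N\|_F^2$ into the left side gives
\[
\|H-N\|_F^2\le\left(1+C\eta+C\eta\rho^2+C\Gamma_0\sqrt\chi/\rho+C\eta^{-1}\Gamma_0^2\omega^2\chi\right)\eps^2 .
\]
Take square roots. Since $B_*-A=H-N-\tau E$ and $\|\tau E\|_F\le\rho\eps$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Symbols introduced in this subsection are local to it.

\subsubsection{The Construction}
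Let $l=\lceil C_2p^{-1}\log n\rceil$, $\ell=lp$ and $a=c_0p/\sqrt{d\log n}$. We first define a \emph{gadget} with $k$ rows. Choose a set $O$ of
\[
\phi k=\left\lceil C_3k(1+pd)\,d^{-1/2}\log^{5/2}n\right\rceil
\]
rows. The constants are chosen in this order: $C_2$ large, $c_0$ small, $C_3$ large, and then the constant in (\ref{eqn:lowcond}) large. Thus $\phi$ is as small as we wish, and $\phi d\ge\ell$.

The columns of the gadget form disjoint sets: $J_0$ of size $\lfloor n/(3q)\rfloor$, $J_1$ of size $l$, and a private set $K_i$ of size $l$ for each row $i\notin O$. By (\ref{eqn:lowcond}), $|J_0|\ge kl$. Let $u$, $u_O$, $v$, $w$ be the normalized indicator vectors of all $k$ rows, of $O$, of $J_0$ and of $J_1$. The gadget is
\[
A^\circ=\sigma uv^\top+N^\circ,\qquad N^\circ=u_Ow^\top+\frac{a}{\sqrt\ell}\sum_{i\notin O}\sum_{j\in K_i}e_ie_j^\top ,
\]
where $\sigma$ is large. Note that $\|N^\circ\|_F^2\le2$, $\|N^\circ\|_{2,\infty}^2\le p/\ell$ and $\|N^\circ\|_\infty\le p/\ell$.

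The matrix $A$ is block diagonal. It has $q$ gadgets and a last block $\sigma U_2V_2^\top$ on the remaining $(r-q)k$ rows and $n_2\ge n/3$ columns. The $r-q$ columns of $U_2$ are normalized indicators of disjoint groups of $k$ rows. The columns of $V_2$ are orthonormal discrete cosine vectors, with entries at most $\sqrt{2/n_2}$.

As $\sigma\to\infty$, the top singular vectors of $A^\circ$ tend to $u$ and $v$. The residual of its best rank-one approximation tends to $(I-uu^\top)N^\circ$, whose squared norm is at least $1-\phi$. Subtracting column means at most doubles $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. So for a sufficiently large fixed $\sigma$ we have $q/2\le\eps^2\le2q$ and $\beta^2\le p^2/2$. Hence $\chi\le r/q$. The bounds $\mu\le C$ and $\mu_1^2\le Cq$ follow from the sizes of the blocks. Put $\lambda_0=a/2$.

The nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks. Therefore each diagonal block of $B_*$ minimizes
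\[
f(B)=\|B\|_*+\frac1{2\lambda}\|B-A\|_\Omega^2
\]
on that block. For $\lambda=0$, the second term is replaced by the equality constraint. The arguments below apply unchanged.

\subsubsection{The Random Events}
Call $j\in K_i$ \emph{active} if $(i,j)\in\Omega$, and let $D_i$ be the number of active columns in $K_i$. Let $S$ have entry $D_i^{-1/2}$ at these positions and zeros elsewhere. Put $z=v-S^\top u$. Two distinct rows outside $O$ \emph{conflict} if one is observed in an active column of the other. With probability at least $1-n^{-2}$, the following hold in all blocks.
\begin{enumerate}
\item[(E1)] Each row of a gadget has between $\ell/2$ and $2\ell$ observed entries in $J_1$, and $\ell/2\le D_i\le2\ell$. Each column has at most $2d$ observed entries in each group of $k$ rows, and at most $2\phi d$ in $O$.
\item[(E2)] For each $j\in J_1$, the rows outside $O$ that are observed in column $j$ can be colored with $\Delta=\lceil C(1+pd)\log n\rceil$ colors so that conflicting rows get different colors.
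\item[(E3)] $\|\D(uz^\top)\|\le\omega p$, where now $\omega=C\sqrt{\log n/d}$.
\end{enumerate}
Chernoff bounds give (E1). For the other two events, condition on the sampling in $J_1$ and in the sets $\{i\}\times K_i$.

For (E2), the number of rows observed in column $j$ that conflict with a given row is bounded by a sum of at most $8d\ell$ independent Bernoulli$(p)$ variables. This sum is less than $\Delta$ with high probability, so greedy coloring succeeds.

For (E3), the conditioned positions contribute $-(1-p)S/k$, which has norm at most $p/d$. To the other positions apply (\ref{eqn:bern}), with $\|uz^\top\|_{2,\infty}^2\le2/k$ and $\|uz^\top\|_\infty\le1/k$.

\subsubsection{The Case $\lambda\le\lambda_0$}
Work in one gadget. For $i\notin O$, let $n_i=a\sqrt{D_i/\ell}$ be the norm of the observed part of row $i$ of $N^\circ$. Then $n_i-\lambda\ge a/5$ and $\sum n_i\le2ka$. Define the reference value
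\[
f_0=\sigma+\sum_{i\notin O}(n_i-\lambda/2).
\]

\emph{A matrix with value close to $f_0$.} Take orthonormal vectors $\mathbf g_{j,c}$ for $j\in J_1$, $c\le\Delta$, and $\mathbf h_i$ for $i\notin O$. Let $c_j(i)$ be the colors from (E2). Put $\kappa^2=a/(10\ell)$, and let $h=(\phi kl)^{-1/2}$ be the nonzero entry of $u_Ow^\top$. Define
\begin{align*}
x_i&=\kappa\sum_{j\in J_1:\ (i,j)\in\Omega}\mathbf g_{j,c_j(i)}+\gamma_i\mathbf h_i&&(i\notin O),\\
y_j&=-(h/\kappa)\textstyle\sum_{c\le\Delta}\mathbf g_{j,c}&&(j\in J_1),\\
y_j&=x_i/\sqrt{D_i}&&(j\in K_i\text{ active}).
\end{align*}
Here $\gamma_i$ is chosen so that $\|x_i\|^2=n_i-\lambda$, which is possible because $2\ell\kappa^2=a/5$. All other $x_i$ and $y_j$ are zero. Let $X,Y$ have these rows, and set
\[
\widetilde B=\sigma uv^\top+\phi^{-1/2}uw^\top+XY^\top .
\]
The middle term equals $h$ throughout the columns $J_1$. On observed entries of these columns outside $O$, it is cancelled by $\langle x_i,y_j\rangle=-h$. Conflicting rows have orthogonal vectors $x_i$. Hence $\widetilde B$ agrees with $A^\circ$ on $\Omega$, except at the active positions $(i,j)$, $j\in K_i$, where the difference is $\lambda/\sqrt{D_i}$. Using $\|XY^\top\|_*\le\frac12(\|X\|_F^2+\|Y\|_F^2)$, we obtain
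\begin{equation}\label{eqn:primal}
f(\widetilde B)\le\sqrt{\sigma^2+1/\phi}+\sum_{i\notin O}(n_i-\lambda/2)+\frac{5\Delta\ell}{\phi ka}\le f_0+\frac1{25}.
\end{equation}
The last step holds for large $\sigma$ and $C_3$, since $ka=c_0\sqrt{d/\log n}$.

\emph{Matrices near $\sigma uv^\top$ have larger value.} Let $G_1=\Rt(u_Ow^\top)/(2p)$. The spectral norm of a zero-one matrix is at most the geometric mean of its largest row sum and largest column sum. So (E1) gives
\[
\|G_1\|\le1,\qquad\langle G_1,N^\circ\rangle\ge1/4,\qquad\|G_1\|_F^2\le1/(2p).
\]
The nonzero rows of $S$ are orthonormal, and $S$ shares no row or column with $G_1$. Thus $\|G_1+S\|\le1$. Define a matrix supported on $\Omega$ by
\[
G=(1-\omega)\left(G_1+S+p^{-1}\Rt(uz^\top)\right)=(1-\omega)\left(G_1+S+uz^\top+\Xi\right),
\]
where $\|\Xi\|\le\omega$ by (E3). Let $T$ be the tangent space at $uv^\top$. Then $\|\P_{T^\perp}G\|\le(1-\omega)(1+\omega)\le1$. Since $G_1v=Sv=0$ and $G_1$ lives on the rows $O$,
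\[
\|\P_TG-uv^\top\|_F=\|(1-\omega)(uu^\top G_1+\P_T\Xi)-\omega uv^\top\|_F\le\sqrt\phi+3\omega\le4\sqrt\phi .
\]
Next, $\langle S,N^\circ\rangle=\sum n_i$ and $p^{-1}\langle uz^\top,N^\circ\rangle_\Omega=-\sum n_i/d$. Also $\langle S,uz^\top\rangle\le0$, and $\|uz^\top\|_\Omega^2\le4p$ by (E1). Hence
\[
\langle G,N^\circ\rangle\ge\frac15+(1-2\omega)\sum n_i,\qquad\|G\|_F^2\le(k-|O|)+\frac5p .
\]
Both $\omega\sum n_i$ and $\lambda/p$ are $O(c_0)$. For small $c_0$ it follows that
\[
\sigma+\langle G,N^\circ\rangle-\frac\lambda2\|G\|_F^2\ge f_0+\frac16 .
\]
For any $B$, write $B'=B-\sigma uv^\top$. The matrix $uv^\top+\P_{T^\perp}G$ has spectral norm one, so
\begin{align*}
\|B\|_*&\ge\langle uv^\top+\P_{T^\perp}G,B\rangle\ge\sigma+\langle G,B'\rangle-4\sqrt\phi\,\|B'\|_F,\\
\frac1{2\lambda}\|B-A^\circ\|_\Omega^2&\ge\langle G,N^\circ-B'\rangle-\frac\lambda2\|G\|_F^2 .
\end{align*}
Adding the two inequalities gives $f(B)\ge f_0+1/6-4\sqrt\phi\,\|B'\|_F$.

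By (\ref{eqn:primal}), every minimizer has $\|B'\|_F\ge1/(32\sqrt\phi)$. As $\phi$ is small, $\|B-A^\circ\|_F\ge1/(64\sqrt\phi)$. Summing squares over the $q$ gadgets gives $\|B_*-A\|_F\ge c\,\eps/\sqrt\phi$, which is the first claim.

\subsubsection{The Case $\lambda>\lambda_0$}
Work in the last block, assuming $r>q$, and put $E_2=U_2V_2^\top$. By (E1), $\|E_2\|_\Omega^2\le2p(r-q)$. With $s=\lambda_0/(2p)\le\sigma$,
\[
f((\sigma-s)E_2)\le(r-q)(\sigma-s+ps^2/\lambda)\le(r-q)(\sigma-s/2).
\]
On the other hand, every $B$ satisfies
\[
f(B)\ge\langle E_2,B\rangle\ge(r-q)\sigma-\sqrt{r-q}\,\|B-\sigma E_2\|_F .
\]
A minimizer therefore has error at least $s\sqrt{r-q}/2$. Since $s\asymp(d\log n)^{-1/2}$ and $\eps^2\le2q$, the second claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
Take $q=\lceil r/\chi_0\rceil$, $d=\chi_0^{2/3}$, $k=\lceil d^2/(C_4\log^{12}r)\rceil$, $p=d/k$ and $m=n=rk$, where $C_4$ is a large constant. Then
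\[
\log n\asymp\log r,\qquad\chi_0/2\le r/q\le\chi_0,\qquad pd\asymp C_4\log^{12}r .
\]
Since $d\ge\log^{33}r$, condition (\ref{eqn:lowcond}) holds for large $r$.

For the matrix of Theorem~\ref{thm:lower}, we have $\chi\le\chi_0$ and $\theta=\mu/d=O(\chi_0^{-2/3})$. The dense condition in (\ref{eqn:sample}) reads $pd\ge\mu\Gamma^2$, and it holds by the choice of $C_4$. The flatness condition holds because $\|N\|_\infty\le\beta\le p\eps$ and $p\Gamma\le1$. Finally, both lower bounds in Theorem~\ref{thm:lower} are at least $c\chi_0^{1/6}/\log^8r$. \qed

\section{Conclusion and Future Work}\label{sec:end}
Nuclear norm regularized matrix completion matches the truncated SVD up to a factor $1+\eta$ when the residual is spread over the rows and columns. As the residual concentrates, the worst-case relative error grows like $\chi^{1/6}$ for the best choice of $\lambda$, and reaches $r^{1/6}$ at $\chi=r$.

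We have not settled three questions. The first is whether Corollary~\ref{cor:one} holds from $\widetilde O((\mu+\mu_2)rn)$ entries. The second concerns $\chi>r$, where a few rows or columns carry much of the residual. Theorem~\ref{thm:main} applies there, but we have no matching lower bound. The third concerns the quadratic regime. Our matching instances lie in the dense regime and have about $nr^{5/3}$ observed entries when $\chi_0=r$. It remains possible that the relative error is only polylogarithmic once $|\Omega|$ exceeds $n$ times a larger power of $\mu r$.

\end{document}
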